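# The Price of Not Knowing the Relevant Variables in Contextual Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen and Hong (2020) show that a nonparametric contextual bandit whose reward depends on $s$ of $d_x$ covariates can be learned as if those covariates were known. They assume that every relevant variable is visible at one fixed, incumbent decision. We determine what remains of this oracle property without that assumption. Let the covariates be uniform, and let the reward have smoothness $\beta\in\{1,2\}$ in the covariate and be Lipschitz in a $d_y$-dimensional decision. Among policies that lose at most $B$ against the incumbent in expectation, the minimax regret is, up to logarithmic factors,
$$T\cdot\max\Big\{T^{-\frac1{2+d_y+s/\beta}},\ \min\Big\{(d_x^{\,s}/B)^{\frac1{1+d_y}},\ B^{-\frac1{1+d_y+s/(2\beta)}}\Big\}\Big\}.$$
The number $d_x^s$ of candidate subsets is usually only a computational cost, but here it enters an information-theoretic lower bound. The relevance assumption removes it. The same method shows that, for two arms under a margin condition, no policy adapts to the number of relevant variables in high dimension.

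## 1 Introduction

A firm that starts to personalize a decision, such as a price, usually has an incumbent decision already in use. It also has many customer covariates, of which few are likely to matter. It wants to learn quickly if personalization is profitable, and to lose little if it is not.

Li, Chen and Hong (2020), henceforth LCH, study the first goal. The mean reward $f(x,y)$ of decision $y\in[0,1]^{d_y}$ depends on the covariate $x\in[0,1]^{d_x}$ through an unknown set $J$ of $s$ variables. Their BV-LASSO algorithm holds the decision fixed, identifies $J$, and then calls a bandit algorithm on $J$. The regret is $\tilde O(T^{1-1/(2+d_y+s)})$. They remark that the fixed decision can be the incumbent. Selection then needs no experimentation, and the guarantees of an informed decision maker carry over. This rests on a *relevance* assumption: each variable in $J$ has a non-vanishing partial derivative at every decision, including the incumbent.

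Can this assumption be removed? If $s$ is known and only worst-case regret matters, it can. The Exp4 algorithm (Auer et al., 2002), run over all binned rules in $s$ variables, pays only a logarithm of $d_x$. This suggests that not knowing $J$ is statistically almost free. We show that it is not, and we find its price.

- **A lower bound polynomial in $d_x$ (Theorem 1).** To ensure regret $T\Delta$, a policy must risk a loss against the incumbent of about
$$\Delta^{-1-d_y}\cdot\min\{d_x^{\,s},\ \Delta^{-s/(2\beta)}\}.$$
An informed policy pays only the first factor. The second is the smaller of the number of candidate subsets and the square root of the number of bins. The bound covers policies that inspect each covariate before deciding whether to experiment.
- **A matching policy (Theorem 2).** The bound is attained for every $d_x$ and every loss budget, up to logarithmic factors. Under the relevance assumption, the second factor disappears (Proposition 2).
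- **Limits on two extensions suggested by LCH (Theorems 3 and 4).** For two arms under a margin condition, the oracle property fails for ordinary regret, with no loss budget involved. For an unknown linear subspace, the price is a power of $T$ even when $d_x$ is fixed.

For example, take $s=2$, $d_y=1$ and second-order smoothness as in LCH. Up to logarithmic factors, the results read as follows.

| | Best regret with loss at most $\sqrt T$ | Least loss with regret $T^{3/4}$ |
|---|---|---|
| $J$ known | $T^{3/4}$ | $T^{1/2}$ |
| $J$ unknown | $\min\{d_xT^{3/4},\,T^{4/5}\}$ | $\min\{d_x^2T^{1/2},\,T^{5/8}\}$ |

## 2 Related Literature

### 2.1 Dimension Reduction in Contextual Bandits

Lu et al. (2010) and Slivkins (2014) give the rates for Lipschitz rewards. Low-dimensional structure is exploited by LCH, Turğay et al. (2020), Flynn et al. (2025), Wang et al. (2025) and Ma and Cai (2026). These papers do not study the loss against an incumbent. Polynomial dependence on the ambient dimension is known in sparse linear bandits (Hao et al., 2020), where the action set grows with the dimension. Here the decision space is fixed, and $d_x$ counts covariates that are observed for free.

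### 2.2 Regret Trade-offs

Lattimore (2015) proves that regret $B$ against one of $K$ arms forces worst-case regret $R\gtrsim TK/B$. Locatelli and Carpentier (2018) and Hadiji (2019) give related bounds for a continuum of arms. We borrow their device of perturbing a rarely played decision.

The closest contextual work is Marinov and Zimmert (2021), who obtain trade-offs of the form $BR\approx TK\log|\Pi|$ for general policy classes $\Pi$. For i.i.d. contexts, their lower bound is tight only for proper algorithms, whose choice of whether to explore ignores the current context.

For our problem, with $K$ discretized decisions and $M$ bins, these results leave $BR$ between $TK$ and $TKM$. We show that it is $TK\min\{d_x^s,\sqrt M\}$ whenever the budget binds. The main difficulty is to handle exploration that depends on the context.

### 2.3 Nonparametric and Active Testing

Random-sign alternatives and quadratic statistics are classical (Ingster and Suslina, 2003), and Comminges and Dalalyan (2012) use such statistics for variable selection. Balcan et al. (2012) study testers that choose which random inputs to label. For juntas, Alon et al. (2016) prove a birthday-type bound for passive testers and a bound logarithmic in the dimension for active ones; see also Beretta et al. (2025). Our Proposition 1 is a birthday-type bound that survives online selection. Its proof combines an exponential-weights potential with a moment estimate in the style of Kim and Vu (2000).

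Our policy uses two further known ideas. One is that a gain can be detected sooner than it can be learned (Foster et al., 2019; Kong et al., 2020). The other is Levin's method of dividing effort among dyadic levels (see Goldreich, 2017).

## 3 Problem Formulation

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$, and fix an incumbent $y_0\in\mathcal Y$. In period $t=1,\dots,T$, the decision maker observes $X_t$, chooses $Y_t$ and receives $Z_t$.

**Assumption 1 (Bounded Rewards).** Given the past and $(X_t,Y_t)$, the reward $Z_t\in[-1,1]$ has a law that depends only on $(X_t,Y_t)$, with mean $f(X_t,Y_t)$.

**Assumption 2 (Uniform Covariates).** Each $X_t$ is uniform on $\mathcal X$ and independent of the past.

**Assumption 3 (Sparsity).** The set $J$ of coordinates of $x$ on which $f$ depends has size at most $s$, where $1\le s\le d_x$.

**Assumption 4 (Smoothness $\beta\in\{1,2\}$).** We have $|f(x,y)-f(x',y')|\le\|x-x'\|_\infty+\|y-y'\|_\infty$. If $\beta=2$, then also
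$$|f(x',y)-f(x,y)-\nabla_xf(x,y)^\top(x'-x)|\le\|x'-x\|_\infty^2 .$$

Write $\mathcal F$ for this class. The case $\beta=2$ is the second-order smoothness used by LCH. No relevance condition is imposed.

**Regret and loss.** A policy $\pi$ chooses $Y_t$ from the history and $X_t$, possibly at random. With $f^*(x)=\max_yf(x,y)$, its regret and its loss against the incumbent are
$$R_\pi(f)=\sum_{t=1}^T\mathbb E[f^*(X_t)-f(X_t,Y_t)],\qquad L_\pi(f)=\sum_{t=1}^T\mathbb E[f(X_t,y_0)-f(X_t,Y_t)].$$

**The rate.** For a budget $B\ge1$, let $\Delta=\max\{\Delta_0,\Delta_1\}$, where
$$\Delta_0=T^{-\frac1{2+d_y+s/\beta}},\qquad \Delta_1=\min\Big\{(d_x^s/B)^{\frac1{1+d_y}},\ B^{-\frac1{1+d_y+s/(2\beta)}}\Big\}.$$
Equivalently, $\Delta_1$ is the solution of
$$B=\Delta_1^{-1-d_y}\min\{d_x,\Delta_1^{-1/(2\beta)}\}^s. \tag{1}$$
A decision maker who knows $J$ faces the case $d_x=s$.

Throughout, $\ell=\lceil\log T\rceil$. Unless stated otherwise, the constants $c,C$ and the meaning of "large $T$" depend only on $s$ and $d_y$. The symbol $\tilde O$ hides powers of $\log(Td_x)$, and $\tilde\Omega$ hides powers of $\log T$.

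## 4 A Lower Bound without Relevance

We hide a profitable decision behind random signs, one sign for each bin of $x_J$. A single observation in a bin reveals nothing about whether the perturbation is present. Evidence comes from *collisions*, which are pairs of experiments in the same bin. An informed policy makes all its experiments collide by waiting for one bin. We show that no policy can do this for all subsets at once.

### 4.1 Binning and Collisions

Cut each coordinate into $m$ equal intervals, and let $U_t\in[m]^{d_x}$ list the intervals containing $X_t$. For a set $I$ of coordinates, call $U_{t,I}$ the *$I$-bin* of period $t$.

**Proposition 1 (Few Collisions).** *Let $m\le T$. Suppose an online rule selects at most $n$ periods, deciding on period $t$ after seeing $X_t$. Let $V_J$ be the number of pairs of selected periods with the same $J$-bin, and let $\rho=m^{-1/2}+s^2\ell/d_x$. Then some deterministic set $J$ of size $s$ satisfies*
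$$\mathbb P\big(V_J>C(n\rho^s+\ell)^2\big)\le1/8 .$$

The two terms of $\rho$ correspond to two rules. Ignoring the covariates gives about $n^2m^{-s}$ collisions. Giving each subset an equal share of the experiments, all in one of its bins, gives about $n^2d_x^{-2s}$. Up to logarithmic factors, no rule beats the better of the two.

### 4.2 Hidden Perturbations

Let the rewards take values $\pm1$. Suppose $f_0$ vanishes on a set $S\subset\mathcal X\times\mathcal Y$, and $\psi$ vanishes outside $S$, with $|\psi|\le a\le1/2$. Let $\kappa$ assign one of at most $T^s$ labels to each $x$. For signs $\sigma$ indexed by the labels, put
$$f_\sigma(x,y)=f_0(x,y)+\sigma_{\kappa(x)}\psi(x,y).$$
A period with $(X_t,Y_t)\in S$ is a *visit*. Let $N$ be the number of visits, and let $V$ be the number of pairs with equal labels among the first $\lfloor n\rfloor$ visits. The subscript $0$ refers to the law under $f_0$.

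**Lemma 1 (Hidden Perturbation).** *Let $T\ge16$, and suppose that:*

1. *$\mathbb E_0N\le n/8$;*
2. *$\mathbb P_0\big(256(s+2)a^4\ell\, V>1\big)\le1/8$;*
3. *for each $\sigma$ there is a set $E\subset\mathcal X$ of volume at least $p\ge(4n+16)/T$ such that $f_\sigma^*(x)-f_\sigma(x,y)\ge a/2$ whenever $x\in E$ and $(x,y)\notin S$.*

*Then $R_\pi(f_\sigma)\ge paT/32$ for some $\sigma$.*

To combine the two results, suppose that
$$m\le T,\qquad a\le1/\ell,\qquad n\le a^{-2}\ell^{-s-1}\min\{d_x,\sqrt m\}^s. \tag{2}$$
Since $\rho\le2s^2\ell/\min\{d_x,\sqrt m\}$, we get $n\rho^s+\ell\le Ca^{-2}/\ell$. Hence, for large $T$, Proposition 1 gives a set $J$ for which condition 2 holds with the $J$-bins as labels.

### 4.3 The Regret Lower Bound

**Theorem 1 (Lower Bound).** *Let $T$ be large, $d_x\ge s$ and $B\ge1$. Suppose $L_\pi(f)\le B$ for every $f\in\mathcal F$ that does not depend on $x$ and is maximized at $y_0$. Then*
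$$\sup_{f\in\mathcal F}R_\pi(f)\ge c\,T\Delta/(\log T)^{s+2}.$$

The hard reward functions are infinitely differentiable. They satisfy every condition that LCH place on $f$ except relevance.

**Remark 1 (Gaussian Noise).** LCH use independent additive noise, whereas our hard instances have binary rewards. Theorem 1 also holds for standard Gaussian noise when $s\le4\beta$; see Appendix A.3. We do not claim this for larger $s$, because a known noise variance allows a test that uses no collisions.

## 5 A Matching Policy

The policy first tests whether leaving the incumbent is profitable. It starts full-scale learning only after it has certified a gain large enough to pay for that learning.

### 5.1 Binning and Trials

Let $m=\lceil\Delta^{-1/\beta}\rceil$. Let $\mathcal A$ consist of $y_0$ and the centres of a partition of $\mathcal Y$ into $\lceil1/\Delta\rceil^{d_y}$ equal cubes. Put $K=|\mathcal A|$, $M=m^s$ and $\Gamma=\min\{d_x,\sqrt m\}^s$. Since $\Delta\ge\Delta_0$ and $\Delta\ge\Delta_1$,
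$$KM\le CT\Delta^2,\qquad K\Gamma\le CB\Delta. \tag{3}$$
For $u\in[m]^{d_x}$, define
$$\delta(u,y)=\tfrac12\mathbb E[f(X,y)-f(X,y_0)\mid U=u],\qquad \phi(u)=\max_{y\in\mathcal A}\delta(u,y),\qquad G=\mathbb E\phi(U).$$
The function $\delta$ depends on $u$ only through $u_J$. For a set $I$, let $\delta_I=\mathbb E[\delta\mid U_I]$, $\phi_I=\max_{y\in\mathcal A}\delta_I$ and $G_I=\mathbb E\phi_I$. Both $\phi$ and $\phi_I$ take values in $[0,1]$.

**Lemma 2 (Approximation).** $\mathbb E[f^*(X)-f(X,y_0)]\le2G+C\Delta$.

To *probe* $y$ in period $t$, toss a fair coin. On heads, play $y$ and record $W_t=Z_t$. On tails, play $y_0$ and record $W_t=-Z_t$. Then $\mathbb E[W_t\mid U_t]=\delta(U_t,y)$, and the expected loss of a probe is minus its expected record.

The procedure **Trial**$(I,u,y,n,b)$ probes $y$ whenever the $I$-bin equals $u$, and plays $y_0$ otherwise. It stops after $n$ probes, or as soon as the sum of its records falls below $-b$. That sum never falls below $-(b+1)$, and we call $b+1$ the *stake* of the trial.

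Let $\lambda=\lceil C_0\log(Td_x)\rceil$, where $C_0=C_0(s,d_y)$ is large. In the analysis we imagine that the procedures continue past period $T$ if necessary. "With high probability" means outside at most $\mathrm{poly}(T,d_x,\lambda)$ events, each of probability at most $2e^{-\lambda/32}$. For large $C_0$, all such events together have probability at most $1/(4T)$.

### 5.2 Auditing a Set of Variables

Let $|I|\le s$ and let $\epsilon\in[\Delta,1]$ be a power of $1/2$. The procedure **Audit**$(I,\epsilon)$ does the following at each level $g=2^j\epsilon\le1$, $j\ge0$.

1. Draw $2^{j+1}\lambda^2$ independent uniform $I$-bins.
2. For each drawn bin $u$ and each $y\in\mathcal A$, run Trial$(I,u,y,\lambda/g^2,\lambda/g)$.
3. Call a draw successful if one of its trials ends with a sum of at least $\lambda/(2g)$.

The audit *accepts* if some level has at least $\lambda$ successful draws.

When $d_x\le\sqrt m/(3s)$, we run the audits of all sets of size $s$ *concurrently*. A period goes to an audit if the covariate lies in the bin that this audit is waiting for, and in the bin of no other audit. In all other periods we play $y_0$.

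**Lemma 3 (Audit).** *The stakes of an audit total at most $4\lambda^4K/\epsilon$. With high probability:*

1. *it lasts at most $8\lambda^4KM/\epsilon^2$ periods;*
2. *it accepts only if $G>\epsilon/(32\lambda)$;*
3. *it accepts if $G_I\ge2\epsilon$, provided that it runs alone or that $I\supseteq J$.*

### 5.3 Searching for Variables by Voting

When $d_x$ is large, there are too many subsets to audit, so we look for variables through collisions.

Let $e_1,\dots,e_{m-1}$ be an orthonormal basis of the mean-zero functions on $[m]$ under the uniform law. For a nonempty set $H$, let $e_H(U)$ be the vector of all products $\prod_{i\in H}e_{l_i}(U_i)$. Consider i.i.d. records $(U,W)$ in which $|W|\le1$ and $U_H$ is uniform, and put
$$v_H=\|\mathbb E[We_H(U)]\|_2^2.$$

A *vote of size $r$* splits $2\lambda r$ records into $\lambda$ groups, each with two halves of size $r$. A group averages $We_H(U)$ over each half. It votes yes if the inner product of the two averages exceeds $3m^{|H|/2}/r$. The set $H$ is *reported* if a majority of the groups vote yes.

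**Lemma 4 (Voting).** *If $v_H=0$, then $H$ is reported with probability at most $e^{-\lambda/4}$. If $rv_H\ge100m^{|H|/2}$, then it is reported with probability at least $1-e^{-\lambda/4}$.*

For $|I|<s$, put $M_I=m^{s-|I|}$. The procedure **Search**$(I,\epsilon)$ does the following at each level $\tau=2^j\epsilon/K\le1$, $j\ge0$.

1. Draw $2^j\lambda^2$ independent uniform pairs $(u,y)\in[m]^I\times\mathcal A$.
2. For each pair, run Trial$(I,u,y,\lceil b/\epsilon\rceil,b)$ with $b=\lambda^3\sqrt{M_I}/\tau$.
3. For each trial and each $r$ for which it produced at least $2\lambda r$ records, use the first $2\lambda r$ records to vote on every nonempty $H$ that is disjoint from $I$ and has $|H|\le s-|I|$.

**Lemma 5 (Search).** *The stakes of a search total at most $2\lambda^6K\sqrt M/\epsilon$. If $I\subseteq J$, then with high probability:*

1. *it lasts at most $4\lambda^7KM/\epsilon^2$ periods;*
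2. *every reported set is contained in $J$;*
3. *some set is reported if $G-G_I\ge3\epsilon$.*

A very poor decision exhausts its stake after few probes. This does no harm: such a decision can beat the incumbent in some bins only if its reward varies greatly between bins, and large variation is detected quickly.

### 5.4 The Policy and the Regret Analysis

**Algorithm 1.** Run one stage for each $\epsilon=1,\frac12,\frac14,\dots$ with $\epsilon\ge\lambda^9\Delta$.

- If $d_x\le\sqrt m/(3s)$, the stage runs Audit$(I,\epsilon)$ concurrently for all $|I|=s$.
- Otherwise the stage starts from $I=\emptyset$. It runs Search$(I,\epsilon)$ and adds one reported set to $I$, repeating until nothing is reported or $|I|=s$. It then runs Audit$(I,\epsilon)$.

After the first stage in which an audit accepts, run Exp4 for the remaining periods. Its experts are all maps from $I$-bins to $\mathcal A$, over all $|I|=s$. If no audit accepts in any stage, play $y_0$ for the remaining periods.

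**Theorem 2 (Upper Bound).** *For all $T\ge2$, $d_x\ge s$, $B\ge1$ and $f\in\mathcal F$, Algorithm 1 satisfies*
$$L_\pi(f)\le B,\qquad R_\pi(f)\le C\,T\Delta\log^9(Td_x).$$

Theorems 1 and 2 together give the formula in the abstract.

**Remark 2 (Smooth Rewards).** For $\beta=2$ and $B\ge2T$, the budget is vacuous and the rate is $T^{1-1/(2+d_y+s/2)}$. For uniform covariates, this confirms the remark of LCH that second-order smoothness may lower their exponent, and gives the optimal value.

## 6 Extensions and Discussions

### 6.1 What Relevance Buys

The hypothesis below follows from either relevance assumption of LCH. It restores the informed trade-off, even in high dimension.

**Proposition 2 (Relevance Removes the Price).** *Let $\beta=2$ and $\eta\in(0,1]$. Suppose that for each $i\in J$ there is a point $x$ with $|\partial f(x,y_0)/\partial x_i|\ge\eta$. For $T\ge T_0(s,d_y,\eta)$, a policy that knows neither $J$ nor $\eta$ achieves*
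$$L_\pi(f)\le B+1,\qquad R_\pi(f)=\tilde O\big(T\max\{\Delta_0,B^{-1/(1+d_y)}\}\big).$$

### 6.2 Discrete Arms with a Margin Condition

LCH note that their approach extends to discrete arms under a margin condition. Fix $s\ge2$ and $\alpha\in(0,1]$, and take $\mathcal Y=\{0,1\}$. Let $\mathcal M_k$ consist of the rewards that are 1-Lipschitz in $x$, depend on at most $k$ variables, and satisfy
$$\mathbb P\big(0<|f(X,1)-f(X,0)|\le z\big)\le(8s+2)z^\alpha\qquad\text{for all }z>0.$$
An informed policy has regret $O(T^{1-(1+\alpha)/(k+2)})$ on $\mathcal M_k$ (Perchet and Rigollet, 2013).

**Theorem 3 (No Adaptation to Sparsity).** *Fix $q\ge0$. For $T\ge T_0(s,\alpha,q)$, any policy with regret at most $T^{1-(1+\alpha)/(s+2)}\ell^q$ on $\mathcal M_s$ satisfies*
$$\sup_{f\in\mathcal M_1}R_\pi(f)=\tilde\Omega\Big(T^{\frac1{s+2}}\min\big\{d_x,\ T^{\frac1{2s+4}}\big\}^{s-1}\Big).$$

For $\alpha=1$, $s=2$ and $d_x\ge T^{1/8}$, the bound is $T^{3/8}$, whereas the informed rate is $T^{1/3}$. More generally, let $d_x\ge T^\gamma$ for any fixed $\gamma>0$. For large $s$ the exponent is then $(s+1)/(2s+4)$, which tends to $1/2$. It exceeds the informed exponent $(2-\alpha)/3$ whenever $\alpha>1/2$ and $s$ is large enough.

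### 6.3 An Unknown Linear Subspace

LCH also ask about rewards that depend on a low-dimensional subspace. Fix $d_x\ge2$ and $d_y=1$. Let $\mathcal G$ consist of the rewards $f(x,y)=g(\theta^\top x,y)$, with $\|\theta\|_2=1$, that satisfy Assumption 4 with $\beta=1$.

If $\theta$ is known, run Algorithm 1 on $m$ equally likely intervals of $\theta^\top X$. Their average length is $O(1/m)$, so Lemma 2 still holds. This gives regret $\tilde O(T^{3/4})$ with loss at most $\sqrt T$.

**Theorem 4 (Unknown Direction).** *Fix $q\ge0$. For $T\ge T_0(d_x,q)$, any policy with regret at most $T^{3/4}\ell^q$ on $\mathcal G$ satisfies*
$$\sup_{f\in\mathcal G}L_\pi(f)=\tilde\Omega\Big(T^{\frac12+\frac{d_x-2}{8d_x-4}}\Big).$$

The informed guarantee is therefore out of reach by a power of $T$ as soon as $d_x\ge3$.

## 7 Conclusions

Without relevance, the variables must be found by experimenting. This multiplies the necessary loss by the smaller of the number of subsets and the square root of the number of bins.

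The results have three limitations. First, Theorems 1 and 2 match only up to logarithmic factors, which absorb $d_x^s$ when $d_x$ is fixed. Second, Algorithm 1 knows $s$, enumerates subsets and uses the uniformity of the covariates, so we have not matched the lower bound for an unknown density. Third, we do not claim that Theorems 3 and 4 are sharp.

## Appendix A. Proofs for the Lower Bound

### A.1 Proof of Proposition 1

Let $\xi_t$ indicate that period $t$ is selected. Let $n_{t,I}(u)$ count the selected periods up to $t$ with $I$-bin $u$. Write $\operatorname{avg}_I$ for the average over all sets of a given size.

**Step one: one covariate cannot serve many subsets.** Fix $1\le i\le s$. Call a family of functions $w_I:[m]^I\to[0,\infty)$, indexed by $|I|=i$, *admissible* if, for uniform $U$,
$$\mathbb E[w_I(U_I)\mid U_H]\le m^{-(i-|H|)/2}\qquad\text{for all }H\subseteq I.$$
Put $F=\operatorname{avg}_Iw_I(U_I)$. Taking $H=I$ shows that $F\le1$.

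Given sets $I_1,\dots,I_\ell$, integrate out the coordinates of $I_\ell$ that lie in no earlier set, then do the same for $I_{\ell-1}$, and so on. Admissibility gives
$$\mathbb E\prod_{j=1}^\ell w_{I_j}(U_{I_j})\le m^{-|I_1\cup\dots\cup I_\ell|/2}.$$
Now draw the sets independently and uniformly, one element at a time. Each element repeats an earlier one with conditional probability at most $i\ell/(d_x-i+1)\le s^2\ell/d_x$. Each new element contributes a factor $m^{-1/2}$. Hence $\mathbb EF^\ell\le\rho^{i\ell}$, and Markov's inequality gives $\mathbb P(F>e\rho^i)\le1/T$.

Consequently, if the admissible families $w_{t,I}$ are determined before period $t$, then
$$\mathbb E\sum_{t=1}^T\xi_t\operatorname{avg}_Iw_{t,I}(U_{t,I})\le en\rho^i+1. \tag{4}$$

**Step two: most subsets have no crowded bin.** For $|I|=i$, let
$$\Phi_{t,I}=\log\sum_u2^{n_{t,I}(u)},\qquad w_{t,I}(u)=2^{n_{t-1,I}(u)}e^{-\Phi_{t-1,I}}.$$
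These weights sum to one, so they are admissible. Moreover, $\Phi_{0,I}\le s\ell$ and $\Phi_{t,I}-\Phi_{t-1,I}\le\xi_tw_{t,I}(U_{t,I})$. Put $A=n\rho^s+\ell$. By (4) and $\rho\ge m^{-1/2}$,
$$\mathbb E\operatorname{avg}_I\max_un_{T,I}(u)\le\frac{s\ell+en\rho^i+1}{\log2}\le CAm^{(s-i)/2}.$$
The final bound also holds for $i=0$, since $n\le Am^{s/2}$.

Let $A'=C'A$. Call a set $J$ of size $s$ *light at time $t$* if
$$\max_un_{t,I}(u)\le A'm^{(s-|I|)/2}\qquad\text{for all }I\subseteq J.$$
Choose $J$ uniformly, independently of the process. For a large constant $C'$, Markov's inequality shows that $J$ is light at time $T$ with probability at least $15/16$.

**Step three: light subsets have few collisions.** Let
$$w_{t,J}(u)=\mathbb 1\{J\text{ is light at time }t-1\}\,n_{t-1,J}(u)/A'.$$
Averaging $n_{t-1,J}$ over the coordinates in $J\setminus H$ gives $m^{-(s-|H|)}n_{t-1,H}$, so this family is admissible. A set that is light at time $T$ was light at all earlier times, and for such a set $V_J=A'\sum_t\xi_tw_{t,J}(U_{t,J})$. By (4),
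$$\mathbb E\big[V_J\mathbb 1\{J\text{ is light at time }T\}\big]\le eAA'.$$
Thus $\mathbb P(V_J>16eAA')\le1/8$ for the random $J$, and hence for some fixed $J$. ∎

### A.2 Proof of Lemma 1

Let $\bar{\mathbb P}$ be the law of the history when $\sigma$ is uniform, and write $\psi_t=\psi(X_t,Y_t)$. The likelihood of a visit is proportional to $1+\sigma_{\kappa(X_t)}\psi_tZ_t$. So just before $Z_t$ is drawn, the posterior mean of $\sigma_{\kappa(X_t)}$ is
$$\mu_t=\tanh\Big(\sum_{t'<t:\ \kappa(X_{t'})=\kappa(X_t)}Z_{t'}\operatorname{artanh}\psi_{t'}\Big).$$
At a visit, $Z_t$ has conditional mean $\psi_t\mu_t$ under $\bar{\mathbb P}$, and mean $0$ under $\mathbb P_0$. In all other periods the two conditional laws agree.

Under $\mathbb P_0$, the sum for a fixed label is a martingale indexed by the visits with that label. Its increments are at most $2a$ in absolute value. Apply Azuma's inequality with a union bound over labels and over $j\le T$. Except with probability $2/T$, every such sum of $j$ terms has square at most $8(s+2)a^2\ell j$. On this event, if $N\le n$, then
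$$\sum_t(\psi_t\mu_t)^2\le8(s+2)a^4\ell\,V.$$
Let $\mathcal D$ be the event that $N\le n$ and $\sum_t(\psi_t\mu_t)^2\le1/32$. Conditions 1 and 2 give $\mathbb P_0(\mathcal D)\ge3/4-2/T\ge5/8$.

Let $t^*$ be the first $t$ with $\sum_{t'\le t}(\psi_{t'}\mu_{t'})^2>1/32$. Whether $t^*=t$ is known before $Z_t$ is drawn. Let $\mathbb Q$ draw rewards as $\bar{\mathbb P}$ does before $t^*$, and as $\mathbb P_0$ does from $t^*$ on.

A random sign with mean $z$ has Kullback–Leibler divergence at most $z^2$ from a fair sign. The chain rule therefore gives $\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le1/32$. The laws $\mathbb Q$ and $\bar{\mathbb P}$ agree on $\mathcal D$, so Pinsker's inequality yields
$$\bar{\mathbb P}(N\le n)\ge\mathbb Q(\mathcal D)\ge5/8-1/8=1/2.$$

Choose $\sigma$ with $\mathbb P_\sigma(N\le n)\ge1/2$. By Chernoff's bound, at least $pT/2$ covariates fall in $E$ with probability at least $1-e^{-pT/8}\ge3/4$. So with probability at least $1/4$, at least $pT/4$ periods each have regret at least $a/2$. ∎

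### A.3 Proof of Theorem 1

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$. Let $\omega$ be 1-periodic, with $\omega(z)=\chi(4z-1)-\chi(4z-3)$ on $[0,1]$. It vanishes near the integers, and it takes each of the values $\pm1$ on at least a quarter of a period. Set
$$m=\lceil\Delta^{-1/\beta}\rceil,\qquad k=4\lceil1/\Delta\rceil,\qquad a=\Delta\ell^{-s-2}.$$
Divide $\mathcal Y$ into $k^{d_y}$ disjoint open cubes of side $1/k$. For a cube $Q$ with centre $z$, put $\chi_Q(y)=\prod_i\chi(2k(y_i-z_i))$.

All rewards below are smooth. The derivatives constrained by Assumption 4 are $O(ak+am^\beta)=o(1)$, so these rewards lie in $\mathcal F$ for large $T$.

**Case one: $\Delta=\Delta_1$.** Let $f_0(x,y)=\frac a2\chi(4(y_1-y_{0,1}))$, which is maximized at $y_0$. It vanishes on one of the slabs $\{y_1\le1/4\}$ and $\{y_1\ge3/4\}$. That slab contains at least $\Delta^{-d_y}$ cubes, and each play in it loses $a/2$.

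Put $\Gamma'=\min\{d_x,\Delta^{-1/(2\beta)}\}^s$ and $n=\Gamma'a^{-2}\ell^{-s-1}$. By $L_\pi(f_0)\le B$ and (1), some cube $Q$ in the slab satisfies, with $S=\mathcal X\times Q$,
$$\mathbb E_0N\le\frac{2B\Delta^{d_y}}a=\frac{2\Gamma'}{a\Delta}=\frac{2n}\ell\le\frac n8 .$$
This is condition 1 of Lemma 1. The inequalities (2) hold, so some set $J$ gives condition 2. Take
$$\psi(x,y)=a\chi_Q(y)\prod_{i\in J}\omega(mx_i).$$
For every $\sigma$, the set $E=\{x:\sigma_{\kappa(x)}\prod_{i\in J}\omega(mx_i)=1\}$ has volume at least $p=2^{-s-1}$. On $E$ the best reward is $a$, while decisions outside $Q$ earn at most $a/2$. Also $n\le\ell^{s+3}\Delta_0^{-2-s/(2\beta)}=o(T)$, so condition 3 holds. Lemma 1 gives regret at least $caT$.

**Case two: $\Delta=\Delta_0$.** This is the standard argument. Take $J=\{1,\dots,s\}$ and assign an independent uniform cube $Q(u)$ to each $J$-bin $u$. On bin $u$, let $f=a\chi_{Q(u)}(y)\prod_{i\in J}\omega(mx_i)^2$.

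Fix $u$ and the cubes of the other bins, and consider the instance in which $f$ is set to zero on bin $u$. Its divergence from the true instance, averaged over $Q(u)$, is at most $a^2Tm^{-s}k^{-d_y}\le a^2/\Delta^2$.

Now condition on $X_t$ lying in the part of bin $u$ where the product equals one. By Pinsker's inequality, $Y_t\in Q(u)$ has probability at most $k^{-d_y}+a/\Delta\le1/2$. These parts have total volume at least $2^{-s}$, so the average regret is at least $2^{-s-1}aT$. ∎

**Gaussian noise.** In Lemma 1, the posterior mean becomes $\mu_t=\tanh(\sum Z_{t'}\psi_{t'})$, and the same tail bound applies. The one-step $\chi^2$-divergence becomes
$$\cosh(\psi_t^2)-1+\mu_t^2\sinh(\psi_t^2)\le\psi_t^4+2(\psi_t\mu_t)^2.$$
Define $\mathcal D$ and $t^*$ with this bound in place of $(\psi_t\mu_t)^2$. In Case one, $a^4\ell V=O(1/\ell)$ with probability at least $7/8$, so the only new requirement is $na^4=o(1)$. This holds for $s\le4\beta$, because then $\Gamma'\le\Delta^{-2}$. Case two is unchanged.

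## Appendix B. Proofs for the Matching Policy

We use the following form of Levin's argument. Suppose $\zeta\in[0,1]$ and $\mathbb E\zeta\ge2z$, and that there are at most $\lambda$ levels $2^jz\le1$ with $j\ge0$. Then one of these levels satisfies
$$\mathbb P(\zeta\ge2^jz)\ge2^{-j}/\lambda. \tag{5}$$
To see this, take expectations in $\zeta\le z+\sum_j2^jz\,\mathbb 1\{\zeta\ge2^jz\}$. Audits and searches have at most $\lambda$ levels when $C_0$ is large.

### B.1 Proof of Lemma 2

For $\beta=1$, the claim follows directly from the Lipschitz condition. Let $\beta=2$, and regard $f$ as a function of $x_J$ and $y$.

Let $\bar X$ be the projection of $X_J$ onto $[\frac1{2m},1-\frac1{2m}]^J$. Then $\mathbb E\|X_J-\bar X\|_\infty\le s/m^2$. Round each coordinate of $\bar X$, independently and without bias, to an adjacent interval centre. The result $X'$ is uniform on the bin centres, and $\|X'-\bar X\|_\infty\le1/m$.

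Expand $f$ around $\bar X$, at the decision that is optimal for $\bar X$. The linear term has mean zero, so
$$f^*(\bar X)\le\mathbb E[f^*(X')\mid\bar X]+m^{-2}.$$
For the same reason, the value of $f(\cdot,y)$ at a bin centre is within $m^{-2}$ of its average over the bin. Restricting $y$ to $\mathcal A$ costs at most $\Delta$. Since $m^{-2}\le\Delta$, the claim follows. ∎

### B.2 Proof of Lemma 3

Level $g=2^j\epsilon$ has $2^{j+1}\lambda^2K$ trials, each with stake at most $2\lambda/g$. This gives the bound on the stakes. The total number of probes is at most $4\lambda^3K/\epsilon^2$.

In a concurrent run, condition on the past and on the covariate lying in the bin $u$ awaited by this audit. It also lies in the bin of another audit with probability at most
$$\sum_{j=1}^s\binom sj(d_x/m)^j\le e^{1/3}-1<1/2.$$
This has two consequences, which also hold for an audit that runs alone.

- A probe waits more than $2\lambda m^{|I|}$ periods with probability at most $e^{-\lambda}$. This proves part 1.
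- The law of $U$ at a probe has density at most $2$ relative to the uniform law on the bin. So each record has conditional mean at most $2\mathbb E[\phi\mid U_I=u]$.

If the audit runs alone or $I\supseteq J$, the conditional mean is exactly $\delta_I(u,y)$. In every case, the maximal Azuma–Hoeffding inequality keeps the running sum of a trial within $\lambda/(4g)$ of the sum of its conditional means, except with probability $2e^{-\lambda/32}$.

For part 2, a successful draw $u$ must therefore have $\mathbb E[\phi\mid U_I=u]\ge g/8$. By Markov's inequality, such bins have probability at most $8G/g$. If $G\le\epsilon/(32\lambda)$, their expected number among the draws of one level is at most $\lambda/2$. Chernoff's bound makes it less than $\lambda$, except with probability $e^{-\lambda/6}$.

For part 3, (5) gives a level with $\mathbb P(\phi_I\ge g)\ge2^{-j}/\lambda$. Except with probability $e^{-\lambda/4}$, at least $\lambda$ draws at this level have $\phi_I\ge g$. For each of them, the trial of the best decision does not stop early, and it ends with a sum of at least $3\lambda/(4g)$. ∎

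### B.3 Proof of Lemma 4

The covariance matrix of $We_H(U)$ is at most the identity, and its dimension is at most $m^{|H|}$. The inner product of two independent averages therefore has mean $v_H$ and variance at most $2v_H/r+m^{|H|}/r^2$. In either case of the lemma, Chebyshev's inequality shows that a group votes wrongly with probability at most $1/9$. Hoeffding's inequality for the $\lambda$ groups completes the proof. ∎

### B.4 Proof of Lemma 5

Each level has stakes at most $2\lambda^5K\sqrt{M_I}/\epsilon$ and uses at most $2\lambda^5K\sqrt{M_I}/\epsilon^2$ probes. With high probability, each probe waits at most $2\lambda m^{|I|}$ periods. Since $\sqrt{M_I}\,m^{|I|}\le M$, we obtain the bound on the stakes and part 1.

View the records of a trial as an initial segment of an infinite i.i.d. sequence, and apply Lemma 4 to the fixed initial segments of that sequence. If $H\not\subseteq J$, then $v_H=0$. This proves part 2.

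For part 3, write $z^+$ and $z^-$ for positive and negative parts. Since $\phi_I\ge\delta_I(\cdot,y)^+$ for every $y\in\mathcal A$,
$$\phi-\phi_I\le\epsilon+\sum_{y\in\mathcal A}(\delta-\delta_I^+-\epsilon)^+ .$$
Define $w(u,y)=\mathbb E[(\delta-\delta_I^+-\epsilon)^+\mid U_I=u]\in[0,1]$. If $G-G_I\ge3\epsilon$, then $w$ has mean at least $2\epsilon/K$ over uniform pairs. By (5), except with probability $e^{-\lambda}$, some level $\tau$ draws a pair with $w\ge\tau$. Fix that pair, and put
$$\mu=\delta_I(u,y),\qquad\gamma=\mu^-+\epsilon,\qquad v=\operatorname{Var}(\delta(U,y)\mid U_I=u).$$
Then $w=\mathbb E[(\delta-\mu-\gamma)^+\mid U_I=u]$. The inequality $(z-\gamma)^+\le\min\{|z|,z^2/(4\gamma)\}$ gives
$$v\ge\tau\max\{\gamma,\tau\}.$$

By Parseval's identity, $v$ is the sum of $v_H$ over the nonempty sets $H\subseteq J\setminus I$. So one of them has $v_H\ge2^{-s}v$. By Lemma 4, a vote of size $r=\lceil\lambda\sqrt{M_I}/v\rceil$ reports this set with high probability. That vote needs
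$$n'=2\lambda r\le\frac{4b}{\lambda\max\{\gamma,\tau\}}\le\frac b\epsilon$$
records.

It remains to check that the trial produces them. Over the first $n'$ records, the expected running sum is at least $-\gamma n'\ge-b/2$. A downward deviation of $b/2$ has probability at most
$$e^{-b^2/(8n')}\le e^{-\lambda b\tau/32}\le e^{-\lambda}.$$
So with high probability the trial does not stop before $n'$ records. ∎

### B.5 Proof of Theorem 2

A stage consists either of at most $\Gamma$ concurrent audits, or of at most $s$ searches and one audit. In the second case $\sqrt M\le(3s)^s\Gamma$. So the stakes of a stage always total at most $\lambda^8K\Gamma/\epsilon$.

Let $\mathcal E$ be the event that every stage that is run

- lasts at most $\lambda^8KM/\epsilon^2$ periods;
- accepts only if $G>\epsilon/(32\lambda)$;
- accepts if $G\ge5\epsilon$.

Lemmas 3 and 5 give $\mathbb P(\mathcal E)\ge1-1/(4T)$. For the last property, note that the concurrent audits include a set $I\supseteq J$, for which $G_I=G$. The searches end with $I=J$ or with $G-G_I<3\epsilon$, and in both cases $G_I\ge2\epsilon$.

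**Loss.** The expected loss during the stages is minus the expected sum of the records. It is therefore at most the total stake, which by (3) is at most
$$2K\Gamma/(\lambda\Delta)\le\min\{B/2,\ T\Delta\}.$$
On $\mathcal E$, the stages end at a time $T_1\le2KM/(\lambda^{10}\Delta^2)\le T/2$.

With $K$ arms, $N_e$ experts, bounded rewards and at most $T$ periods, Exp4 has expected regret $O(\sqrt{TK\log N_e})$ against each expert (Auer et al., 2002). Here $\log N_e\le M\log K+s\log d_x$, so by (3) this regret is at most $\lambda T\Delta$. The best expert gains $2G$ per period over the incumbent. Given the history of the stages, Exp4 thus gains at least
$$2G(T-T_1)-\lambda T\Delta \tag{6}$$
in expectation.

On $\mathcal E$, acceptance implies $G\ge\lambda^8\Delta/32$, so (6) is nonnegative. Outside $\mathcal E$, Exp4 loses at most $2T$, which contributes at most $1/2$ to the expectation. Hence $L_\pi(f)\le B/2+1/2\le B$. The same argument gives $L_\pi(f)\le T\Delta+1/2$.

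**Regret.** By Lemma 2,
$$R_\pi(f)\le2GT+CT\Delta+L_\pi(f).$$
If $G<10\lambda^9\Delta$, the theorem follows. Otherwise there is a scheduled stage with $G/10<\epsilon\le G/5$. On $\mathcal E$, acceptance occurs no later than this stage, so
$$2GT_1\le400\lambda^8KM/G\le T\Delta.$$
By (6), $L_\pi(f)\le-2GT+(\lambda+2)T\Delta+1$, and hence $R_\pi(f)\le C\lambda T\Delta$. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Proposition 2

If $2\lambda^{2s+1}>T/2$, always playing $y_0$ meets the claim. Otherwise play $y_0$ for $2\lambda^{2s+1}$ periods, at no loss. Use $\lambda$ intervals per coordinate and the records $W=Z$. Hold a vote of size $r=\lambda^{2s}$ on every nonempty $H$ with $|H|\le s$. With high probability, only subsets of $J$ are reported.

Fix $i\in J$, and move its point $x$ by $\eta/2$ along coordinate $i$, staying in the cube. By Assumption 4, $f(\cdot,y_0)$ changes by at least $\eta^2/4$. For large $T$, two $J$-bins that differ only in coordinate $i$ therefore have means at least $\eta^2/8$ apart. Hence
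$$\sum_{H\ni i}v_H=\mathbb E\operatorname{Var}\big(\mathbb E[Z\mid U]\,\big|\,U_{J\setminus\{i\}}\big)\ge c\eta^4\lambda^{-s}.$$
Some $H\ni i$ then has $rv_H\ge c\eta^4\lambda^s\ge100\lambda^{s/2}$, and it is reported with high probability.

So the union of the reported sets equals $J$, except with probability $1/(4T)$. Run Algorithm 1 for the remaining periods on $s$ coordinates that contain this union, or on any $s$ coordinates if the union is too large. Theorem 2 with $d_x=s$ gives the claim. ∎

### C.2 Proof of Theorem 3

Put $m=\lfloor T^{1/(s+2)}\ell^{-q-1}\rfloor$, $a=1/(4m)$ and $w=m^{-\alpha}$. Define
$$f_0(x,1)=0,\qquad f_0(x,0)=a/4+(x_1-w)^+/2,\qquad S=\{x_1\le w\}\times\{1\}.$$
For $J\subseteq\{2,\dots,d_x\}$ of size $s-1$, use the $J$-bins as labels, and let
$$\Lambda(x)=\min\Big\{(1-x_1/w)^+,\ \min_{i\in J}4\operatorname{dist}(mx_i,\tfrac12\mathbb Z)\Big\}.$$
Set $\psi(x,0)=0$ and $\psi(x,1)=a\Lambda(x)\operatorname{sign}\sin(2\pi mx_{\min J})$. The function $\Lambda$ is $4m$-Lipschitz and vanishes wherever a sign can change. So every $f_\sigma$ is 1-Lipschitz in $x$.

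**The margin condition.** Given $X_1\le w$, the variable $\Lambda(X)$ is the minimum of $s$ independent uniform variables, so its density is at most $s$. We bound the probability that the gap between the arms is at most $z$.

- On the strip $x_1\le w$ under $f_\sigma$, the gap is at least $a|\Lambda-1/4|$. The contribution is at most $w\min\{1,2sz/a\}\le8sz^\alpha$.
- On the strip under $f_0$, the gap is $a/4$. The contribution is at most $16z^\alpha$.
- Off the strip, the contribution is at most $2z^\alpha$ under either reward.

Hence $f_0\in\mathcal M_1$ and $f_\sigma\in\mathcal M_s$.

**The regret.** Let $n=a^{-2}\ell^{-s}\min\{d_x-1,\sqrt m\}^{s-1}$. Then (2) holds with $(s-1,d_x-1)$ in place of $(s,d_x)$, so some $J$ gives condition 2 of Lemma 1.

The set $E=\{x:f_\sigma(x,1)\ge3a/4\}$ has volume $p=4^{-s}w/2$, and arm $0$ has regret at least $a/2$ on it. Since $pT\ge cm^{s+1}$ and $n\le16m^{(s+3)/2}$, condition 3 holds for large $T$.

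If $\mathbb E_0N\le n/8$, Lemma 1 would give regret at least $cTm^{-1-\alpha}$ on $\mathcal M_s$. This contradicts the hypothesis for large $T$. Thus $\mathbb E_0N>n/8$. Each visit has regret $a/4$ under $f_0$, so $R_\pi(f_0)\ge an/32$, which is the stated bound. ∎

### C.3 Proof of Theorem 4

Constants here may depend on $d_x$ and $q$. Put $\nu=(d_x-2)/(8d_x-4)$ and
$$m=\lfloor T^{1/4}\ell^{-q-2}\rfloor,\qquad k=4m,\qquad a=\frac1{m\ell},\qquad n=T^{1/2+\nu}\ell^{-5q-8}.$$
Take $f_0$ as in Case one of Appendix A.3. Let $Q$ be any of the $m$ intervals in its slab, and let $S=\mathcal X\times Q$. For a unit vector $\theta$, set
$$\kappa(x)=\lfloor m\theta^\top x\rfloor,\qquad\psi(x,y)=a\chi_Q(y)\omega(m\theta^\top x).$$
For large $T$, these rewards lie in $\mathcal G$ and there are at most $T$ labels. We apply Lemma 1 with $s=1$.

Along a coordinate with $|\theta_i|\ge d_x^{-1/2}$, complete periods of $\omega$ cover at least half of each segment. So condition 3 holds with $p=1/8$.

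For condition 2, draw $\theta$ uniformly from the sphere, independently of the history under $\mathbb P_0$. Two points at Euclidean distance $z$ share a label with probability at most $h(z)=\min\{1,C/(mz)\}$. Put $r=(n/T)^{1/d_x}$. Given $X_t$, the sum
$$\sum_{t'\ne t}h(\|X_t-X_{t'}\|_2)\,\mathbb 1\{\|X_t-X_{t'}\|_2\le r\}$$
has independent terms in $[0,1]$ and mean at most $CTr^{d_x-1}/m=Cn/(mr)$. By the exponential moment bound, its maximum over $t$ has expectation at most $C(n/(mr)+\ell)$. Pairs at distance greater than $r$ contribute at most $C/(mr)$ each. Therefore, however the visits are chosen,
$$\mathbb E_\theta\mathbb E_0V\le C\big(n^2/(mr)+n\ell\big).$$
The choice of $\nu$ gives $n^2/r\le T^{5/4}\ell^{-5q-8}$. Also $a^4\ell/m\le CT^{-5/4}\ell^{5q+7}$ and $n\le T^{5/8}$. Hence $a^4\ell\,\mathbb E_\theta\mathbb E_0V\to0$, and Markov's inequality gives condition 2 for some $\theta$.

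If $\mathbb E_0N\le n/8$, Lemma 1 would give regret at least $aT/256>T^{3/4}\ell^q$, contrary to the hypothesis. So under $f_0$, each of the $m$ intervals is played more than $n/8$ times in expectation. Each such play loses $a/2$, and no decision gains over the incumbent. Hence $L_\pi(f_0)\ge n/(16\ell)$. ∎
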